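# Negative Regret against Persistently Exciting Controllers in Partially Observable Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lale, Azizzadenesheli, Hassibi and Anandkumar (2020) obtained polylogarithmic regret in unknown partially observable linear systems, against the best policy in a persistently exciting class. We show that the minimax regret in their setting is negative and linear in the horizon $T$. Let $\lambda$ be the excitation level of the class. For obliviously chosen losses, we determine the exact slope for every class. In the worst case its magnitude is asymptotic to $\nu\lambda$, for small $\lambda$ and long regressors, with an explicit system constant $\nu$. The regret remains linearly negative even if the losses are chosen with full knowledge of the noise. The reason is that every exciting linear policy is beaten, on all loss sequences at once, by a policy with one threshold nonlinearity. The worst-case slope is then $-\exp(-\Theta(1/\lambda))$, where the lower bound needs a rank condition on the system. Both upper bounds use a single open-loop model estimate.

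## 1 Introduction

An agent that controls an unknown linear system must collect informative data while keeping its cost low. This conflict typically leads to regret of order $\sqrt T$ (Simchowitz and Foster, 2020; Simchowitz et al., 2020). Lale et al. (2020) found a setting in which the conflict disappears. They assume that every policy in the benchmark class persistently excites the system. Their algorithm, AdaptOn, then keeps refining its model in closed loop and attains regret $\mathrm{polylog}(T)$.

This assumption helps the learner, but it also restricts the benchmark, because excitation has a cost. It is not clear that a learner can recover that cost. The losses change arbitrarily and are revealed late. An adversary who watches the noise can also shape them to reward what the benchmark does. This leaves two questions:

> *Must the regret against a persistently exciting class be positive at all?*
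>
> *If not, how negative can it be, and does this depend on what the adversary sees?*

We answer both.

- **The price of excitation:** A linear policy with excitation level $\lambda$ loses about $\nu\lambda$ or more per step under every admissible quadratic loss. The constant $\nu$ has a closed form and is sharp on every system (Theorem 1).

- **Dominating policies:** Every exciting policy is beaten in expectation by one linear policy, for all admissible losses. It is also beaten by one nonlinear policy when the loss is chosen after both trajectories are seen (Theorem 2). No fixed linear policy can do this in general.

- **Negative regret with matching lower bounds:** An algorithm that estimates the model once attains linearly negative regret against both kinds of adversary (Theorem 3). Its slope is optimal for oblivious losses. For adaptive losses, the exponential dependence on $1/\lambda$ is unavoidable (Theorem 4).

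**Table 1:** Regret against a $\lambda$-exciting class, with an unknown system and strongly convex losses.

| Work | Regret | Losses | Model estimates |
|---|---|---|---|
| Simchowitz et al. (2020) | $\tilde O(\sqrt T)$, excitation not needed | Oblivious | One |
| Lale et al. (2020) | $\mathrm{polylog}(T)$ | Adversary not specified | $O(\log T)$ |
| **This work** | $-\Omega(\lambda)\,T+\tilde O(T^{2/3})$ | Oblivious | One |
| **This work** | $-e^{-O(1/\lambda)}\,T+\tilde O(T^{2/3})$ | Adaptive | One |

## 2 Preliminaries

Let $q$ be the unit delay. A *filter* is a causal convolution $X=\sum_{j\ge0}X_jq^j$. We write $\|X\|_1=\sum_j\|X_j\|$, $\langle X,Y\rangle=\sum_j\operatorname{tr}(X_j^\top Y_j)$ and $\|X\|_2^2=\langle X,X\rangle$. A filter is *stable* if its coefficients decay geometrically. Signals start from rest at $t=1$. The phrase *in stationarity* means that the noise is extended to all $t\in\mathbb Z$.

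**State space form:** The unknown system $\Theta$ is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $y_t\in\mathbb R^m$. The noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $z_t\sim\mathcal N(0,\sigma_z^2I)$ are independent, and $\sigma_w,\sigma_z>0$. We assume that $\rho(A)<1$ and that $(A,B)$ is controllable. The initial state is $x_1\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is the steady-state prediction error covariance. Lale et al. (2020) make all of these assumptions. We write $\xi_t=(y_t,u_t)$.

**Predictor form:** Let $F$ be the Kalman gain and $\bar A=A-FC$, so that $\rho(\bar A)<1$. With $\hat x_1=0$,
$$\hat x_{t+1}=\bar A\hat x_t+Fy_t+Bu_t=A\hat x_t+Bu_t+Fe_t,\qquad y_t=C\hat x_t+e_t. \tag{1}$$
The innovations $e_t$ are i.i.d. $\mathcal N(0,\Sigma_e)$ and do not depend on the choice of inputs. Put
$$g_t=\Sigma_e^{-1/2}e_t,\qquad \mathcal P=q(I-q\bar A)^{-1}[F\ \ B],\qquad W=\sum\nolimits_j\mathcal P_j\mathcal P_j^\top .$$
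Then $\hat x=\mathcal P\xi$. Also $W\succ0$, because a left eigenvector of $\bar A$ that annihilates $[F\ B]$ would be a left eigenvector of $A$ that annihilates $B$.

## 3 Controller and Regret

**Nature's output:** Let $G=qC(I-qA)^{-1}B$ be the Markov operator. Nature's output is
$$b=y-Gu=Ng,\qquad N=\big(I+qC(I-qA)^{-1}F\big)\Sigma_e^{1/2}.$$
The filters $G$, $N$ and $N^{-1}$ are stable. A policy is a causal map $\pi$ from $b$ to $u$, and its trajectory is $\xi^\pi=(b+G\pi(b),\pi(b))$. A disturbance feedback control (DFC) policy is a filter $M$ of finite length, acting by $\pi(b)=Mb$ (Simchowitz et al., 2020).

**Persistence of excitation:** Fix a regressor length $H\ge n+1$ and a level $\lambda\in(0,1]$.

**Definition 3.1.** A filter $M$ with $\|M\|_1<\infty$ is *$\lambda$-exciting* if $\operatorname{Cov}(\xi^M_1,\dots,\xi^M_H)\succeq\lambda I$ in stationarity.

Lale et al. (2020, Appendix E.2) require the map from the noise to this regressor to have least singular value above $\sigma_c$, up to a truncation error $\tilde O(1/T)$. For large $T$, this implies Definition 3.1 with any $\lambda\le\sigma_c^2\min\{\sigma_w^2,\sigma_z^2\}/4$.

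**Policy classes:** The benchmark $\mathcal M_0$, which is their $\mathcal M_\psi$, is a compact convex set of $\lambda$-exciting DFC policies. Its members have length at most $H'$ and satisfy $\|M\|_1\le\kappa$. Their learner plays in the $r$-expansion
$$\mathcal M=\{M+\Delta:\ M\in\mathcal M_0,\ \Delta\text{ has length }H',\ \|\Delta\|_1\le r\kappa\},\qquad r>0.$$
We do not need $\mathcal M$ to be exciting.

**Loss function:** Let $\mathcal Q=\{Q:\alpha I\preceq Q\preceq\beta I\}$, where $0<\alpha\le\beta$, and let
$$\mathcal L=\{\ell\in C^2(\mathbb R^{m+p}):\ \ell(0)=0,\ \nabla\ell(0)=0,\ \nabla^2\ell\in\mathcal Q\text{ everywhere}\}.$$
This is the loss class of Lale et al. (2020). Their losses are nonnegative and $O(R^2)$ on the ball of radius $R$ for every $R$, so they are minimized at the origin.

**Regret definition:** The learner sees $y_t$, chooses $u_t$, and then receives $\ell_t\in\mathcal L$. Its regret is
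$$\mathrm{Regret}(T)=\sum_{t=1}^T\ell_t(\xi_t)-\min_{M\in\mathcal M_0}\sum_{t=1}^T\ell_t(\xi^M_t).$$
The losses are *oblivious* if they are fixed in advance. They are *adaptive* if they may depend on the noise and on the learner's actions.

**Quadratic losses:** For $Q\in\mathcal Q$, let $J_Q=\frac12\mathbb E\,\xi_t^\top Q\xi_t$ in stationarity. By (1), minimizing $J_Q$ is a regulator problem with observed state $(\hat x_t,y_t)$. We use the following standard facts (Bertsekas, 1995; Lancaster and Rodman, 1995).

There is a stabilizing optimal feedback $u_t=K_Q\hat x_t+D_Qy_t$, with cost $J_Q^\star$. The Bellman equation has input Hessian $\Psi_Q\succeq\alpha I$. These objects are continuous in $Q$. Every stationary causal input with finite variance, possibly randomized, satisfies
$$J_Q-J_Q^\star=\tfrac12\mathbb E\,\eta_t^\top\Psi_Q\eta_t,\qquad \eta=\Lambda_Q\xi,\qquad \Lambda_Q=[-D_Q\ \ I]-K_Q\mathcal P. \tag{2}$$
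As a map from $b$ to $u$, the optimal feedback is a filter $M_Q$. By compactness, $M_Q$ is stable uniformly in $Q$. Let $\kappa_0=\max_Q\|M_Q\|_1$.

**Constants:** The constants in $\lesssim$ and $O(\cdot)$, and the positive constants $c,c_1,c_2$, depend only on $\Theta,\alpha,\beta,\kappa,r$. In particular, they do not depend on $H$, $H'$, $\lambda$ or $T$. The notation $O_\lambda$ also allows polynomial dependence on $1/\lambda$.

## 4 The Price of Excitation

In this section we measure how far an exciting policy is from optimality, and then construct policies that beat it. Define
$$\gamma(M)=\min_{Q\in\mathcal Q}\big(J_Q(M)-J_Q^\star\big),\qquad \gamma_0=\min_{M\in\mathcal M_0}\gamma(M).$$
Thus $\gamma(M)$ is the suboptimality of $M$ under the quadratic loss that favors it most. Also define
$$\nu_Q=\tfrac12\operatorname{tr}\big[\Psi_Q(I+D_QD_Q^\top+K_QWK_Q^\top)\big],\qquad \nu=\min_{Q\in\mathcal Q}\nu_Q\ \ge\ \frac{\alpha p}2,$$
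$$c_H=\left(\frac{1-\rho(\bar A)^k}{1+\rho(\bar A)^k}\right)^{2n},\qquad k=\left\lfloor\frac{H-1}n\right\rfloor .$$
The factor $c_H$ is at least $c_{n+1}>0$, and it tends to $1$ geometrically in $H$.

**Lemma 4.1.** If $M$ is $\lambda$-exciting, then $\operatorname{Cov}(\hat x_t,\xi_t)\succeq c_H\lambda\operatorname{diag}(W,I)$ in stationarity under $M$.

**Theorem 1 (Price of excitation).**

(a) Every $\lambda$-exciting $M$ has $\gamma(M)\ge c_H\nu\lambda$.

(b) There are $\lambda_0,\kappa_1>0$, depending only on $\Theta,\alpha,\beta$, with the following property. For every $H$, every $\lambda\le\lambda_0$ and every $Q\in\mathcal Q$, some $\lambda$-exciting DFC policy $M$ has $\|M\|_1\le\kappa_1$ and
$$J_Q(M)-J_Q^\star\le(1+O(\lambda))\,\nu_Q\lambda .$$

A policy with $\|M-M_Q\|_1=O(1/T)$ has $\gamma(M)=O(T^{-2})$ by (2). By part (a), its excitation level is $O(T^{-2})$. The LQG result of Lale et al. (2020, Corollary 6.1) assumes that such a policy lies in the exciting class. On no system does this hold at a level that makes the bound polylogarithmic.

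**Threshold policies:** For $R>0$, let $\varphi(s)=\operatorname{sign}(s)\min\{1,(|s|-R)_+\}$. A *threshold policy* has the form
$$\pi(b)=Mb-V\varphi(ab), \tag{3}$$
where $a$ is a $1\times m$ filter, $V$ is a $p\times1$ filter, and $\varphi$ acts at each time separately.

**Theorem 2 (Dominating policies).** Let $M\in\mathcal M_0$. Expectations are taken in stationarity.

(a) There is $Q_*\in\mathcal Q$ such that
$$\sup_{\ell\in\mathcal L}\ \mathbb E\big[\ell(\xi_t^{M_{Q_*}})-\ell(\xi^M_t)\big]\le-\gamma(M).$$

(b) There is a threshold policy $\pi$ of the form (3) such that
$$\mathbb E\ \sup_{\ell\in\mathcal L}\big[\ell(\xi^\pi_t)-\ell(\xi^M_t)\big]\le-e^{-c_1/\lambda}.$$
The threshold $R=O(\lambda^{-1/2})$ does not depend on $M$. The filters satisfy $\|V_k\|\le e^{-ck}$, $\|a\|_1\lesssim\lambda^{-1/2}$ and $\sum_{j\ge H'+i}\|a_j\|\lesssim\lambda^{-1/2}e^{-ci}$.

In part (b) the supremum is inside the expectation, so the loss may be chosen after both trajectories are known. The idea is as follows. By Lemma 4.1, the input has a Gaussian component that is independent of $(\hat x_t,y_t)$. On the rare occasions when this component is large, the policy is about to drive the system along a large trajectory that is needed to counter no disturbance. The same trajectory can be produced from rest by inputs alone, so a multiple of it can be subtracted. This moves $\xi$ toward the origin, which helps under every loss in $\mathcal L$. The proofs are in Appendices A and B.

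## 5 FitOnce

The algorithm FitOnce takes the horizon $T$, an accuracy $\varepsilon$ and a confidence $\delta\in(0,1)$. Let $L=\log(eT/(\varepsilon\delta))$. Like AdaptOn, it is tuned using bounds on the problem constants. It has a linear mode for oblivious losses and a threshold mode for adaptive losses.

**Warm-up:** Choose $h\lesssim\log(e/\varepsilon)$ with $\sum_{k>h}\|G_k\|\le\varepsilon/2$. Let $N_0$ be a sufficiently large multiple of $L^3/\varepsilon^2$. Play independent inputs $u_t\sim\mathcal N(0,I)$ for $t\le T_0=N_0+h$, and set
$$\hat G_k=\frac1{N_0}\sum_{t=1}^{N_0}y_{t+k}u_t^\top\quad(1\le k\le h),\qquad \hat G_k=0\text{ otherwise}.$$
This estimate is never updated.

**Control input:** Let $\hat b=y-\hat Gu$. For $t>T_0$, play $u_t=\pi_t(\hat b)_t$, projected onto the ball of radius $2\kappa_\pi\kappa_b$. Here $\kappa_b$ is a sufficiently large multiple of $\sqrt L$. The number $\kappa_\pi\ge1$ bounds the Lipschitz constants, in the supremum norm, of the policies below.

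**Counterfactual loss:** Following Simchowitz et al. (2020), set
$$\tilde\xi^\pi=\big(\hat b+\hat G\pi(\hat b),\ \pi(\hat b)\big),\qquad f_t(\pi)=\ell_t(\tilde\xi^\pi_t).$$
The function $f_t$ is convex in $\pi$.

**Linear mode:** Start anywhere in $\mathcal M$ and run projected gradient descent on $f_t$ with step size $\varepsilon/(H'\kappa_b^2)$. This is the update of AdaptOn with a frozen model and a constant step size. Here $\kappa_\pi\lesssim1$.

**Threshold mode:** Consider the policies (3) with $M\in\mathcal M_0$ and with $a,V$ of length $H'+O(L)$ obeying the bounds of Theorem 2(b). Take an $\varepsilon$-net of the triples $(M,a,V)$ in $\|\cdot\|_1$. Run exponential weights on this net with losses $f_t$ and rate $\varepsilon/\kappa_b^2$. Let $\pi_t$ be the weighted average of the policies in the net. Here $\kappa_\pi\lesssim\lambda^{-1/2}$.

## 6 Regret Analysis

**Regret upper bound of FitOnce:** The algorithm needs only sublinear regret against the policies of Theorem 2, and this is why a coarse model suffices. Let
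$$\mathrm{Err}=L^4\big(\varepsilon T+H'/\varepsilon^2\big),\qquad s=\min\{1,\ r\kappa/(\kappa+\kappa_0)\}.$$

**Theorem 3 (Negative regret).** Let $0<\varepsilon\le1/(2\kappa_\pi)$. Each of the following holds with probability at least $1-\delta$.

(a) In linear mode, for any given oblivious loss sequence,
$$\mathrm{Regret}(T)\le-s\gamma_0T+O\big(e^{-cH'}T+\mathrm{Err}\big),\qquad\text{where }\gamma_0\ge c_H\nu\lambda .$$

(b) In threshold mode, simultaneously for all sequences $\ell_1,\dots,\ell_T\in\mathcal L$,
$$\mathrm{Regret}(T)\le-e^{-c_1/\lambda}\,T+O_\lambda(\mathrm{Err}).$$

For $\delta=T^{-2}$, the same bounds hold for $\mathbb E\,\mathrm{Regret}(T)$.

Take $H'$ to be a sufficiently large multiple of $\log T$, as in Lale et al. (2020), and take $\delta=T^{-2}$. The choice $\varepsilon=T^{-1/3}$ gives the remainders in Table 1. The choice $\varepsilon=\log^{-5}T$ gives a remainder $o(T)$ after a polylogarithmic warm-up. Part (a) applies to every fixed $r>0$, so its learner uses only the policies available to AdaptOn.

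**Regret lower bounds:** The next result covers every causal randomized learner, even one that knows $\Theta$ and sees $\ell_t$ before acting.

**Theorem 4 (Lower bounds).**

(a) For every class $\mathcal M_0$, there is a fixed quadratic loss under which
$$\mathbb E\,\mathrm{Regret}(T)\ge-\gamma_0T-O(1).$$

(b) Suppose that $\alpha<\beta$ and that $G(e^{i\omega})$ has full column rank for all $\omega$. For all sufficiently small $\lambda$, there is a $\lambda$-exciting class $\mathcal M_0=\{M\}$ with $\|M\|_1\le\kappa_1$, and there are losses $\ell_t\in\mathcal L$ determined by $e_1,\dots,e_{t-1}$, under which
$$\mathbb E\,\mathrm{Regret}(T)\ge-e^{-c_2/\lambda}\,T-O(1).$$
Under these losses, every fixed linear policy has $\mathbb E\,\mathrm{Regret}(T)\ge-O(1)$.

An unrestricted learner may take $r=1+\kappa_0/\kappa$, which gives $s=1$. Combining Theorems 1, 3 and 4 then yields the following.

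**Corollary 6.1 (Minimax regret).** Against oblivious losses, the minimax expected regret for a fixed class $\mathcal M_0$ is $-\gamma_0T+\tilde O(T^{2/3})$. For $\lambda\le\lambda_0$, the infimum of $\gamma_0$ over $\lambda$-exciting classes lies between $c_H\nu\lambda$ and $(1+O(\lambda))\nu\lambda$. Against adaptive losses, under the conditions of Theorem 4(b), the worst-case slope over classes with $\kappa=\kappa_1$ is $-\exp(-\Theta(1/\lambda))$.

So an adaptive adversary can hold the expected regret above $-O(1)$ for $\exp(\Theta(1/\lambda))$ steps, but no longer.

## 7 Related Works

**Logarithmic regret in adaptive control:** The closest work is Lale et al. (2020). To our knowledge, its polylogarithmic bound was the best available against exciting classes. Against the optimal controller, logarithmic or polylogarithmic regret is possible under side information or identifiability conditions (Cassel et al., 2020; Vignola et al., 2026). Liu (2026) classifies the minimax rates on affine LQG families. Wang et al. (2025) obtain polylogarithmic regret in episodic nonlinear control when the best policy in the class is exciting. These works use excitation to speed up estimation, whereas we use it to improve on the benchmark.

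**The cost of informative data:** That optimal quadratic control produces uninformative data goes back at least to Polderman (1986). Wagenmaker et al. (2021) and Ziemann and Sandberg (2022) bound the information in the data by the regret, and Theorem 1(a) is in this spirit. Ziemann and Sandberg also note that it was unknown when the optimal controller meets the condition of Lale et al. Theorem 1(a) shows that it never does. Bombois et al. (2006) study least costly experiments. Gevers et al. (2009) show that controller complexity can replace external excitation, which is the idea behind Theorem 1(b).

For one fixed quadratic loss, negative regret already follows from a positive optimality gap and the $\tilde O(\sqrt T)$ bound of Simchowitz et al. (2020). Our contributions are the sharp constant, the uniformity over losses, and both bounds for adaptive losses.

**Online control:** Cohen et al. (2018) compare policies under changing quadratic costs through their stationary covariances, as we do in Theorem 2(a). The online learning part of our analysis is standard (Anava et al., 2015; Simchowitz et al., 2020). Xu (2026) competes with general policy classes through their counterfactual trajectories when the system is known.

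## 8 Conclusion

A persistently exciting class of linear controllers can be beaten by a linear margin, without closed-loop identification. In the worst case, the margin per step is proportional to $\lambda$ for oblivious losses and exponentially small in $1/\lambda$ for adaptive ones.

We have not optimized the remainder terms, and the threshold mode is not computationally efficient. The adaptive lower bound remains open when $G$ loses column rank. The adaptive upper bound needs losses minimized at the origin, since the shifted loss $\|\xi-\xi^M_t\|^2$ would make the regret nonnegative.

# Appendix

Appendices A–D prove Theorems 1–4 in order. Appendix E states the standard tools that we use. For an input signal or filter $V$, we write $\mathcal TV=(GV,V)$ for the noise-free trajectory that it produces.

## A Proof of Theorem 1

### A.1 Proof of Lemma 4.1

Fix row vectors $v_x,v_\xi$ and let $\Lambda=v_\xi+v_x\mathcal P$. Then $(\Lambda\xi)_t=v_x\hat x_t+v_\xi\xi_t$. Since $\mathcal P_0=0$, we have $\|\Lambda\|_2^2=v_xWv_x^\top+\|v_\xi\|^2$.

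Let $d(q)=\det(I-q^k\bar A^k)$, which has degree at most $nk$. The filter
$$d(q)(I-q\bar A)^{-1}=\operatorname{adj}(I-q^k\bar A^k)\,(I+q\bar A+\dots+q^{k-1}\bar A^{k-1})$$
is a polynomial of degree at most $nk-1$. So $d\Lambda$ is a polynomial of degree at most $nk\le H-1$, and $(d\Lambda\xi)_t$ is a linear function of one window of length $H$.

Write $\rho=\rho(\bar A)$. On the unit circle, $(1-\rho^k)^n\le|d|\le(1+\rho^k)^n$. By Definition 3.1 and Parseval's identity,
$$(1+\rho^k)^{2n}\operatorname{Var}(\Lambda\xi)_t\ \ge\ \operatorname{Var}(d\Lambda\xi)_t\ \ge\ \lambda\|d\Lambda\|_2^2\ \ge\ \lambda(1-\rho^k)^{2n}\|\Lambda\|_2^2.\qquad\square$$

### A.2 Part (a)

Apply Lemma 4.1 to $\eta_t=u_t-D_Qy_t-K_Q\hat x_t$. This gives
$$\operatorname{Cov}(\eta_t)\succeq c_H\lambda\,(I+D_QD_Q^\top+K_QWK_Q^\top).$$
By (2), $J_Q(M)-J_Q^\star\ge c_H\lambda\nu_Q$ for every $Q$. $\square$

### A.3 Part (b)

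**A randomized policy.** Apply $u=K_Q\hat x+D_Qy+\eta$. The loop is stable, so $\xi=P_1e+P_2\eta$ for filters $P_1,P_2$ that are stable uniformly in $Q$. Let $\Lambda_e=[I\ \ 0]-C\mathcal P$. For all $e$ and $\eta$ we have $\Lambda_e\xi=e$ and $\Lambda_Q\xi=\eta$. Thus $[P_1\ P_2]$ is a right inverse of the square filter with block rows $\Lambda_e,\Lambda_Q$. It is therefore also a left inverse:
$$P_1\Lambda_e+P_2\Lambda_Q=I .$$

Let $k_0$ be the supremum of $\|\Sigma_e^{-1/2}\Lambda_e\|^2$ on the unit circle. Put $\lambda_0=\min\{1,1/(4k_0)\}$ and $\sigma^{-2}=1/\lambda-2k_0$. Take $\eta=\sigma\Lambda_Q\omega$, where $\omega$ is independent standard Gaussian white noise in $\mathbb R^{m+p}$. The spectral density of $\xi$ is
$$\Phi=P_1\Sigma_eP_1^*+\sigma^2P_2\Lambda_Q\Lambda_Q^*P_2^*.$$
At each frequency, any vector $v$ equals $\Lambda_e^*P_1^*v+\Lambda_Q^*P_2^*v$. The Cauchy–Schwarz inequality gives $\|v\|^2\le(k_0+\sigma^{-2})\,v^*\Phi v$.

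Hence every window covariance is at least $(1/\lambda-k_0)^{-1}I\succ\lambda I$. By (2), the excess cost is $\sigma^2\nu_Q=\lambda\nu_Q/(1-2k_0\lambda)$.

**Removing the randomization.** Let $g^1$ be the first coordinate of $g$. Replace $\omega_t$ by
$$(g^1_{t-j},\,g^1_{t-2j},\,\dots,\,g^1_{t-(m+p)j}).$$
The covariances of $(g,\omega)$ are unchanged at lags below $j$, and they are bounded at all lags. All the filters are summable. So, as $j\to\infty$, the length-$H$ window covariance and the cost converge to those of the randomized policy.

Since $g=N^{-1}b$, the input is now a filter of $b$. Its $\|\cdot\|_1$ norm is bounded independently of $j,H,\lambda$ and $Q$. Take $j$ large, and then truncate this filter at a large length. The strict excitation inequality survives, and the cost can be kept within $\lambda^2\nu_Q$ of that of the randomized policy. $\square$

## B Proof of Theorem 2

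All processes in this appendix are stationary.

### B.1 Part (a)

Let $S$ and $S_Q$ be the covariances of $\xi^M_t$ and $\xi_t^{M_Q}$. Let $Q_*$ attain the minimum that defines $\gamma=\gamma(M)$. Fix $Q\in\mathcal Q$ and put $Q_\tau=(1-\tau)Q_*+\tau Q$ for $\tau\in(0,1]$. Since $M_{Q_*}$ is optimal for $Q_*$,
$$\gamma\le\tfrac12\operatorname{tr}Q_\tau(S-S_{Q_\tau})\le(1-\tau)\gamma+\tfrac\tau2\operatorname{tr}Q(S-S_{Q_\tau}).$$
Subtract $(1-\tau)\gamma$, divide by $\tau$ and let $\tau\to0$. By continuity,
$$\tfrac12\operatorname{tr}Q(S-S_{Q_*})\ge\gamma\qquad\text{for every }Q\in\mathcal Q.$$
Lemma E.1 extends this inequality to every $\ell\in\mathcal L$. $\square$

### B.2 Part (b)

Write $\xi=\xi^M$. Note that $\mathbb E\|\xi_t\|^2\lesssim1$.

**Step 1: the trigger.** Regress the last coordinate of $u_t$ on all the other coordinates of $(\hat x_t,\xi_t)$. Let $\zeta_t$ be the residual, scaled to unit variance. Lemma 4.1 gives $\operatorname{Cov}(\hat x_t,\xi_t)\succeq c\lambda I$. Hence $\|\mathbb E\,\zeta_tu_t\|\gtrsim\sqrt\lambda$, and the coefficient vector of $\zeta_t$ has norm $O(\lambda^{-1/2})$.

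We have $\xi=((I+GM)b,Mb)$ and $\hat x=\mathcal P\xi$. So $\zeta=ab$ for a filter $a$ with the stated bounds.

**Step 2: the predicted trajectory.** For $k\ge0$, let
$$\bar\xi_k=(\bar y_k,\bar u_k)=\mathbb E\,\zeta_t\xi_{t+k}.$$
The variable $\zeta_t$ is uncorrelated with $\hat x_t$, with $e_t=y_t-C\hat x_t$, and with all later innovations. Run (1) forward from time $t$, multiply by $\zeta_t$ and take expectations. This gives
$$\bar y_k=\sum_{j=1}^kG_j\bar u_{k-j}. \tag{4}$$
So $\bar\xi$ is a noise-free trajectory from rest.

**Step 3: the correction.** We damp this trajectory so that the bounds do not depend on $H'$. Since $G$ is stable, we can fix $\vartheta\in(0,1)$ with
$$\sum_{j\ge1}\|G_j\|(\vartheta^{-j/2}-\vartheta^{j/2})\le\frac{\alpha}{2\beta}.$$
Define
$$\sigma^2=\sum_k\vartheta^k\|\bar\xi_k\|^2,\qquad p_k=\vartheta^{k/2}\|\bar\xi_k\|/\sigma,\qquad V_k=\vartheta^k\bar u_k/\sigma,\qquad U=\mathcal TV .$$
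Step 1 gives $\sigma\ge\|\bar u_0\|\gtrsim\sqrt\lambda$. Also $\sum_kp_k^2=1$, so $\|V_k\|\le\vartheta^{k/2}$ and $\|U\|_1\lesssim1$.

By (4), $U_k=\vartheta^k\bar\xi_k/\sigma+(E_k,0)$, where
$$E_k=\sigma^{-1}\sum_{j=1}^kG_j(\vartheta^{k-j}-\vartheta^k)\bar u_{k-j}.$$
Since $\sum_{k\ge j}p_kp_{k-j}\le1$,
$$\sum_k\|\bar\xi_k\|\,\|E_k\|\le\sigma\sum_{j\ge1}\|G_j\|(\vartheta^{-j/2}-\vartheta^{j/2})\sum_{k\ge j}p_kp_{k-j}\le\frac{\alpha\sigma}{2\beta}.$$
Therefore
$$\sum_k\min_{Q\in\mathcal Q}U_k^\top Q\bar\xi_k\ \ge\ \alpha\sigma-\beta\cdot\frac{\alpha\sigma}{2\beta}=\frac{\alpha\sigma}2 . \tag{5}$$

**Step 4: the gain.** The policy (3) has trajectory $\xi^\pi_t=\xi_t-\sum_kU_k\varphi_k$, where $\varphi_k=\varphi(\zeta_{t-k})$. For $\ell\in\mathcal L$, we have $\nabla\ell(\xi_t)=Q\xi_t$ with $Q=\int_0^1\nabla^2\ell(\tau\xi_t)\,d\tau\in\mathcal Q$. Smoothness and $\varphi_k^2\le|\varphi_k|$ give
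$$\ell(\xi^\pi_t)-\ell(\xi_t)\le-\sum_k\varphi_kU_k^\top Q\xi_t+\frac\beta2\|U\|_1\sum_k\|U_k\|\,|\varphi_k| .$$
In the $k$-th term, write $\xi_t=\zeta_{t-k}\bar\xi_k+\xi^\perp_k$. By joint Gaussianity, $\xi_k^\perp$ is independent of $\zeta_{t-k}$, and $\mathbb E\|\xi_k^\perp\|\lesssim1$. Since $\varphi_k\zeta_{t-k}\ge0$,
$$-\varphi_kU_k^\top Q\xi_t\le-\varphi_k\zeta_{t-k}\min_{Q'\in\mathcal Q}U_k^\top Q'\bar\xi_k+\beta\,|\varphi_k|\,\|U_k\|\,\|\xi_k^\perp\| .$$
The resulting bound does not depend on $\ell$. Take expectations, and use (5) together with $\zeta\varphi(\zeta)\ge R|\varphi(\zeta)|$. This gives
$$\mathbb E\sup_{\ell\in\mathcal L}\big[\ell(\xi^\pi_t)-\ell(\xi_t)\big]\le\Big(-\frac{\alpha\sigma R}2+O(1)\Big)\,\mathbb E|\varphi(\zeta_t)| .$$
Let $R$ be a sufficiently large multiple of $\lambda^{-1/2}$, so that the bracket is at most $-1$. Finally, $\zeta_t$ is standard Gaussian, so
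$$\mathbb E|\varphi(\zeta_t)|\ge\mathbb P(|\zeta_t|\ge R+1)\ge e^{-c_1/\lambda}.\qquad\square$$

## C Proof of Theorem 3

We treat the two modes together. In threshold mode, the constants in this appendix may depend polynomially on $1/\lambda$. We repeatedly use
$$|\ell(\xi)-\ell(\xi')|\le\beta(\|\xi\|+\|\xi'\|)\,\|\xi-\xi'\|\qquad(\ell\in\mathcal L). \tag{6}$$

### C.1 Warm-up and boundedness

The estimate $\hat G_k$ is unbiased for $k\le h$. Each entry of $N_0\hat G_k$ is a quadratic form with operator norm $O(1)$ in the standard Gaussian vector $(g_t,u_t)_{t\le T_0}$. By Lemma E.2 and a union bound, all the entries have error $O(\sqrt{L/N_0})$ with probability at least $1-\delta/4$. By the choice of $N_0$ and $h$, this implies $\|\hat G-G\|_1\le\varepsilon$.

With probability at least $1-\delta/4$, all warm-up inputs and all $b_t$ with $t\le T$ have norm at most $\kappa_b$. Let $\mathcal E$ be the intersection of these two events. It does not depend on the losses.

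Work on $\mathcal E$. We have $\hat b-b=(G-\hat G)u$, and this filter is strictly causal. Suppose that $\|u_j\|\le2\kappa_\pi\kappa_b$ for all $j<t$. Then $\|\hat b_j-b_j\|\le2\varepsilon\kappa_\pi\kappa_b\le\kappa_b$ for all $j\le t$. Since $\pi_t(0)=0$, it follows that $\|\pi_t(\hat b)_t\|\le2\kappa_\pi\kappa_b$.

By induction, the projection of the input is never active. All real and counterfactual trajectories have norm $O(\kappa_b)$. Every policy $\pi$ in the learner's class satisfies $\|\tilde\xi^\pi_t-\xi^\pi_t\|\lesssim\varepsilon\kappa_b$. By (6),
$$|f_t(\pi)-\ell_t(\xi^\pi_t)|\lesssim\varepsilon\kappa_b^2 . \tag{7}$$

### C.2 Online learning

In linear mode, the gradients have norm $O(\sqrt{H'}\kappa_b^2)$, and $\mathcal M$ has Euclidean diameter $O(1)$. Each step therefore moves the policy by $O(\varepsilon)$ in $\|\cdot\|_1$.

In threshold mode, the losses lie in $[0,O(\kappa_b^2)]$, and the logarithm of the size of the net is $O(H'L^2)$. Each step moves the weights by $O(\varepsilon)$ in $\ell_1$.

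In both modes, Lemma E.3 and the convexity of $f_t$ show that every $\pi$ in the class satisfies
$$\sum_{t>T_0}\big(f_t(\pi_t)-f_t(\pi)\big)\lesssim\kappa_b^2\big(\varepsilon T+H'L^2/\varepsilon\big). \tag{8}$$

The identity $y=\hat b+\hat Gu$ is exact. So for $t>T_0+h$,
$$\xi_t-\tilde\xi_t^{\pi_t}=\Big(\sum_k\hat G_k\big[\pi_{t-k}(\hat b)-\pi_t(\hat b)\big]_{t-k},\ 0\Big).$$
Its norm is $O(\varepsilon\kappa_b\sum_kk\|\hat G_k\|)$. This is $O(\varepsilon\kappa_b)$, because $\sum_kk\|\hat G_k\|\le\sum_kk\|G_k\|+h\varepsilon\lesssim1$.

The first $T_0+h$ steps cost $O(\kappa_b^2T_0)$, and all losses are nonnegative. Combining these facts with (6)–(8), we obtain on $\mathcal E$, for every loss sequence,
$$\sum_{t\le T}\ell_t(\xi_t)\le\sum_{t\le T}\ell_t(\xi^\pi_t)+O(\mathrm{Err}). \tag{9}$$

In threshold mode, (9) also holds for the policies of Theorem 2(b). Indeed, truncating $a$ and $V$ and rounding to the net changes each $\xi_t^\pi$ by $O(\varepsilon\kappa_b)$.

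### C.3 Comparison with the benchmark

Take an $\varepsilon$-net of $\mathcal M_0$ in $\|\cdot\|_1$, contained in $\mathcal M_0$, whose size has logarithm $O(H'L)$. On $\mathcal E$, restricting the benchmark to this net changes the regret by $O(\varepsilon\kappa_b^2T)$. Fix $M$ in the net. We define a policy $\pi_M$, deterministic functions $d_t$ and a gain $\Gamma$.

- **Linear mode.** Let $\pi_M=(1-s)M+sM'$, where $M'$ is the filter $M_{Q_*}$ of Theorem 2(a) truncated to length $H'$. Then $\pi_M\in\mathcal M$, since $s(\kappa+\kappa_0)\le r\kappa$. Let $d_t(\xi,\xi')=\ell_t(\xi')-\ell_t(\xi)$ and $\Gamma=s\gamma_0-O(e^{-cH'})$.

- **Threshold mode.** Let $\pi_M$ be the policy of Theorem 2(b). Let $d_t(\xi,\xi')=\sup_{\ell\in\mathcal L}[\ell(\xi')-\ell(\xi)]$ and $\Gamma=e^{-c_1/\lambda}$.

In both modes, $\mathbb E\,d_t(\xi^M_t,\xi_t^{\pi_M})\le-\Gamma$ in stationarity. This follows from Theorem 2, together with convexity and (6) in linear mode.

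For the trajectories started from rest, put
$$\mathcal D_M(g)=\sum_{t\le T}d_t(\xi^M_t,\xi^{\pi_M}_t).$$
All the filters involved have bounded $\|\cdot\|_1$ norm and tails $O(e^{-ci})$ beyond lag $H'+i$. Also, $\varphi$ is $1$-Lipschitz. So the root mean square distances between these trajectories and their stationary versions sum over $t$ to $O(H')$. By (6) and the Cauchy–Schwarz inequality,
$$\mathbb E\,\mathcal D_M\le-\Gamma T+O(H').$$

The maps from $g\in\mathbb R^{mT}$ to the two trajectories vanish at $0$ and are $O(1)$-Lipschitz in the Euclidean norm. By (6), Lemma E.2 applies to a constant multiple of $\mathcal D_M$. Take a union bound over the net. With probability at least $1-\delta/2$, every $M$ in the net satisfies
$$\mathcal D_M\le-\Gamma T+O\big(\sqrt{TH'L}+H'L\big)\le-\Gamma T+O(\mathrm{Err}).$$
In threshold mode, this event does not depend on the losses. Applying (9) with $\pi=\pi_M$, for the best $M$ in the net, proves both high-probability bounds.

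Finally, the regret is at most the learner's total cost. Because the inputs are projected, this cost has root mean square $O(\kappa_b^2T)$. The failure event thus contributes $O(\sqrt\delta\,\kappa_b^2T)$ to the expectation, which is $O(L)$ when $\delta=T^{-2}$. $\square$

## D Proof of Theorem 4

Let $\mathcal F_t$ be generated by $g_1,\dots,g_t$ and the learner's random seed. We may assume that the inputs are square integrable, since otherwise the expected regret is infinite.

Write $\xi^M=X_Mg$, where $X_M=(N,0)+\mathcal T(MN)$. Then $J_Q(M)=\frac12\langle X_M,QX_M\rangle$. The optimality of $M_Q$ gives
$$\langle QX_{M_Q},\mathcal TV\rangle=0\qquad\text{for every $p\times m$ filter $V$ with }\|V\|_2<\infty. \tag{10}$$

**Lemma D.1.** Let $Z$ be a filter with $\|Z\|_2\lesssim1$ and $\langle Z,\mathcal TV\rangle=0$ for all such $V$. Then every adapted square-integrable signal $v$ satisfies
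$$\mathbb E\sum_{t\le T}(Zg)_t^\top(\mathcal Tv)_t\ \ge\ -\frac\alpha2\,\mathbb E\sum_{t\le T}\|v_t\|^2-O(1).$$

*Proof.* Write $Z=(Z^y,Z^u)$. Orthogonality means that $Z_j^u+\sum_{k\ge1}G_k^\top Z^y_{j+k}=0$ for all $j\ge0$. Hence
$$(Z^ug)_t+\sum_{k\ge1}G_k^\top\,\mathbb E[(Z^yg)_{t+k}\mid\mathcal F_t]=0 .$$
Collect the terms that contain each $v_t$. The left side of the lemma then equals
$$-\sum_{t\le T}\ \sum_{k>T-t}\mathbb E\,v_t^\top G_k^\top(Z^yg)_{t+k}.$$
Its absolute value is $O\big(\sum_te^{-c(T-t)}(\mathbb E\|v_t\|^2)^{1/2}\big)$. Young's inequality finishes the proof. $\square$

### D.1 Part (a)

Choose $M\in\mathcal M_0$ and $Q\in\mathcal Q$ with $J_Q(M)-J^\star_Q=\gamma_0$. Let $\ell_t(\xi)=\frac12\xi^\top Q\xi$, and put $v=u-M_Qb$. Then $\xi=\xi^{M_Q}+\mathcal Tv$, and
$$\ell_t(\xi_t)\ge\ell_t(\xi_t^{M_Q})+(Q\xi_t^{M_Q})^\top(\mathcal Tv)_t+\tfrac\alpha2\|v_t\|^2 .$$
By (10) and Lemma D.1, the learner's expected cost is at least that of $M_Q$, minus $O(1)$. The expected cost of $M_Q$ is $TJ_Q^\star-O(1)$, because $X_{M_Q}$ is stable. The expected cost of $M$ from rest is at most $TJ_Q(M)$. $\square$

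### D.2 Part (b)

We tilt a quadratic loss so that $M$ almost satisfies the first-order conditions for optimality among all causal policies.

**The required tilt.** Let $\bar\alpha=(\alpha+\beta)/2$ and $Q=\bar\alpha I$. Take $M$ from Theorem 1(b). By (10),
$$\tfrac{\bar\alpha}2\|X_M-X_{M_Q}\|_2^2=J_Q(M)-J_Q^\star\lesssim\lambda .$$
The rank assumption gives $\|V\|_2\lesssim\|GV\|_2$. So the filters $GV$ form a closed subspace. By (10) again,
$$|\langle X_M,\mathcal TV\rangle|=|\langle X_M-X_{M_Q},\mathcal TV\rangle|\lesssim\sqrt\lambda\,\|GV\|_2 .$$
The Riesz representation theorem gives a filter $Y$ in this subspace such that $\|Y\|_2\lesssim\sqrt\lambda$ and $\langle Y,GV\rangle=-\bar\alpha\langle X_M,\mathcal TV\rangle$ for all $V$. Thus $Z=\bar\alpha X_M+(Y,0)$ satisfies the hypotheses of Lemma D.1.

Since $G_0=0$, we have $Y_0=0$. So $\mu_t=(Yg)_t$ is a centered Gaussian vector with covariance $O(\lambda)$, determined by $g_1,\dots,g_{t-1}$.

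**The losses.** Define $\chi$ by $\chi(0)=0$ and $\chi'(x)=\sqrt{1+x^2}-1$. Then $\chi'$ is even and convex, $\chi'(0)=0$, and $|\chi''|\le1$. By the symmetry of $e_t$,
$$\mathbb E[\chi'(y^M_{t,i})\mid\mathcal F_{t-1}]\ \ge\ \tau_0:=\min_j\mathbb E\,\chi'(e_{t,j})>0 .$$
Let $\tau=(\beta-\alpha)\tau_0/4$, and let $\operatorname{clip}$ be the projection onto $[-\tau,\tau]$. Set
$$\tilde\mu_{t,i}=\frac{\operatorname{clip}(\mu_{t,i})}{\mathbb P(|\mu_{t,i}|\le\tau)},\qquad \theta_{t,i}=\frac{\tilde\mu_{t,i}}{\mathbb E[\chi'(y^M_{t,i})\mid\mathcal F_{t-1}]},$$
$$\ell_t(y,u)=\frac{\bar\alpha}2\big(\|y\|^2+\|u\|^2\big)+\sum_{i=1}^m\theta_{t,i}\,\chi(y_i).$$
For small $\lambda$, the probability in the first denominator is at least $1/2$. Then $|\theta_{t,i}|\le(\beta-\alpha)/2$, and so $\ell_t\in\mathcal L$. Gaussian tail bounds give
$$\mathbb E\|\tilde\mu_t-\mu_t\|^2\lesssim e^{-c/\lambda}. \tag{11}$$

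**The regret.** Let $v=u-Mb$. Apply strong convexity at $\xi_t^M$. Both $\theta_t$ and $(Gv)_t$ are $\mathcal F_{t-1}$-measurable, so conditioning replaces $\theta_{t,i}\chi'(y^M_{t,i})$ by $\tilde\mu_{t,i}$. This gives
$$\mathbb E[\ell_t(\xi_t)-\ell_t(\xi^M_t)]\ge\mathbb E\Big[(Zg)_t^\top(\mathcal Tv)_t+\tfrac\alpha2\|v_t\|^2\Big]+\mathbb E\Big[(\tilde\mu_t-\mu_t)^\top(Gv)_t+\tfrac\alpha2\|(Gv)_t\|^2\Big].$$
By Lemma D.1, the first expectations sum over $t$ to at least $-O(1)$. The second expectation is at least $-\mathbb E\|\tilde\mu_t-\mu_t\|^2/(2\alpha)$. By (11), this is at least $-e^{-c_2/\lambda}$ for small $\lambda$, which proves the first claim.

For a fixed linear policy, $(Gv)_t$ and $\mu_t$ are centered and jointly Gaussian. Gaussian integration by parts then gives $\mathbb E\,\tilde\mu_t^\top(Gv)_t=\mathbb E\,\mu_t^\top(Gv)_t$. So the second expectation is nonnegative, which proves the second claim. $\square$

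## E Technical Lemmas

**Lemma E.1 (Gaussian interpolation).** Let $\xi\sim\mathcal N(0,S)$, $\xi'\sim\mathcal N(0,S')$ and $\ell\in\mathcal L$. Then $\mathbb E\ell(\xi)-\mathbb E\ell(\xi')=\frac12\operatorname{tr}Q(S-S')$ for some $Q\in\mathcal Q$.

*Proof.* Take $\xi$ and $\xi'$ independent, and let $\xi_\tau=\sqrt\tau\,\xi+\sqrt{1-\tau}\,\xi'$. Gaussian integration by parts gives the classical identity
$$\frac{d}{d\tau}\mathbb E\ell(\xi_\tau)=\tfrac12\operatorname{tr}\big[\mathbb E\nabla^2\ell(\xi_\tau)\,(S-S')\big].$$
Take $Q=\int_0^1\mathbb E\nabla^2\ell(\xi_\tau)\,d\tau$. $\square$

**Lemma E.2 (Concentration).** Let $g$ be standard Gaussian in $\mathbb R^d$, and suppose that $|f(v)-f(v')|\le(\|v\|+\|v'\|)\|v-v'\|$ for all $v,v'$. For $x\ge2$, with probability at least $1-e^{-x}$,
$$|f(g)-\mathbb Ef(g)|\lesssim\sqrt{dx}+x .$$

*Proof.* The Maurey–Pisier inequality (Pisier, 1986) states that $\|f-\mathbb Ef\|_{L^x}\lesssim\sqrt x\,\big\|\,\|\nabla f\|\,\big\|_{L^x}$ for locally Lipschitz $f$, with a universal constant. Here $\|\nabla f(g)\|\le2\|g\|$, whose $L^x$ norm is $O(\sqrt d+\sqrt x)$. Apply Markov's inequality to the $x$-th moment. $\square$

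**Lemma E.3 (Online learning; see Hazan, 2016).** The following hold for every sequence of $T$ losses.

(a) Let the losses be convex, with gradients of norm at most $K$ on a compact convex set of diameter $D$. Projected gradient descent with step size $\eta$ has regret at most $D^2/(2\eta)+\eta K^2T/2$. Each step moves the iterate by at most $\eta K$.

(b) Let $E$ experts have losses in $[0,K]$. Exponential weights with rate $\eta$ has regret at most $(\log E)/\eta+\eta K^2T$. Each step moves the weights by at most $2\eta K$ in $\ell_1$.
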